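# Gluing Many Subdomains in Manifold Learning under Singular Sampling Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Zha showed that full-rank embeddings of two subdomains determine the global $d$-dimensional embedding exactly when their overlap does not lie in a hyperplane. For more subdomains and generic samples, the criterion is that a combinatorial overlap number $\sigma$ be at least $d+1$. We consider independent samples with arbitrary, possibly different, distributions that give no mass to hyperplanes. If no point lies in more than $\Delta$ subdomains, then $\sigma\ge d+1+O(\Delta^3)$ suffices almost surely. The margin depends neither on $d$ nor on the number of subdomains. If the distributions also give no mass to hypersurfaces of degree at most $d$, no margin is needed, whatever $\Delta$ is. For coverings in which every split into two groups shares at least $\lambda\ge 2d+2$ points, we also show that the failing configurations in general position have codimension at least $(\lambda+d)(\lambda-2d-2)/(2d)+d+2$. This bound is attained whenever $d$ divides $\lambda$.

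## 1 Introduction

Let $f:\Omega\to\mathcal R^m$, with $\Omega\subset\mathcal R^d$, parameterize a manifold, and suppose that we observe

$$x_i=f(\tau_i),\qquad i=1,\dots,N. \tag{1.1}$$

A domain decomposition method covers the sample by $K$ overlapping subdomains and recovers the parameters on each of them up to an affine map. It then reads $T=[\tau_1,\dots,\tau_N]$ from the null space of an alignment matrix $\Phi$. For two subdomains of full rank, Zhang and Zha [15, Theorem 2.1] proved that this null space is correct if and only if the overlap affinely spans $\mathcal R^d$.

For larger $K$, it is sufficient that the subdomains can be merged successively along such overlaps [12, 14], but it is not necessary. In fact, the ranks of subsets of the sample no longer decide the question. If three planar subdomains share two points per pair, all in general position, then gluing fails exactly when the three lines through these pairs are concurrent or all parallel.

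For generic $T$, the answer is the counting condition in Whiteley's picture theorem [11], as Gortler, Gotsman, Liu and Thurston observed [6]; see also [10]. This covers samples that have a density. It does not cover samples taken along curves, for example. In the language of coding theory, the GM-MDS theorem [9, 13] gives the generic behavior for points on the moment curve. Brakensiek, Dhar and Gopi [1] extend it to any single irreducible variety not contained in a hyperplane. These results do not apply to a union of curves, or to distributions supported on different varieties in different overlaps.

This paper shows that, up to an additive constant in the count, hyperplanes are the only sets that the distributions must avoid. The constant depends only on how many subdomains may contain one point. Section 2 states the main theorem. Sections 3 and 4 prove it for distributions that avoid hyperplanes, and section 5 proves the exact criterion for distributions that avoid hypersurfaces of degree at most $d$. Section 6 bounds the dimension of the set of exceptional configurations.

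Several ideas are borrowed.

- Levi, Mosheiff and Shagrithaya [8] use a potential built from dimensions and generic ranks, for points on one curve and with a margin that depends on $K$. Lemma 3.2 develops that idea.
- Section 5 splits at tight sets and merges points, as do the proofs of the GM-MDS theorem.
- Section 6 refines the encoding arguments of [3, 5].

NOTATION. We write $r=d+1$, $[K]=\{1,\dots,K\}$ and $p_i=(1,\tau_i^T)^T\in\mathcal R^r$. The vector of ones is $e$, and $\mathcal N(\cdot)$ is the null space. Hyperplanes in $\mathcal R^d$ are affine. We say that $T$ is in *general position* if every set of at most $r$ of its points is affinely independent.

## 2 The Main Theorem

Let $I_1,\dots,I_K$ cover $[N]$, where $K\ge2$, and put $T_j=T(:,I_j)$. Let $\Phi_j$ be positive semidefinite with $\mathcal N(\Phi_j)=\operatorname{span}([e,T_j^T])$. Let $\hat\Phi_j$ be its extension by zeros to an $N\times N$ matrix, and set $\Phi=\sum_jw_j\hat\Phi_j$ with all $w_j>0$. We say that $T$ *glues* if

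$$\mathcal N(\Phi)=\operatorname{span}([e,T^T]).$$

Put $J_i=\{j: i\in I_j\}$ and $\Delta=\max_i|J_i|$. For a partition $\mathcal P$ of $[K]$, let $c_i(\mathcal P)$ be one less than the number of parts that meet $J_i$. Define

$$\sigma=\min_{|\mathcal P|\ge2}\frac{\sum_ic_i(\mathcal P)}{|\mathcal P|-1},\qquad \gamma(\Delta)=(\Delta-1)\left(1+\binom\Delta2\right).$$

The number $\sigma$ is the weak partition connectivity of the covering [4]. For $K=2$ it equals $|I_1\cap I_2|$.

**Theorem 2.1** *Let $\tau_1,\dots,\tau_N$ be independent, with distributions $\mu_1,\dots,\mu_N$ that give zero mass to every hyperplane. Then $T$ glues almost surely if either*

1. *$\sigma\ge d+1+\gamma(\Delta)$, or*
2. *$\sigma\ge d+1$, and each $\mu_i$ gives zero mass to the zero set of every nonzero polynomial of degree at most $d$.*

*If $\sigma<d+1$ and every subdomain has at least $d+1$ points, then almost surely $T$ does not glue.*

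There are only countably many coverings, so the conclusions hold for all of them at once. The covering may therefore be computed from the data.

As an example, suppose each point lies in at most three subdomains. Then $\sigma\ge d+9$ suffices for every $K$, every $d$ and all distributions that avoid hyperplanes. The hypothesis on hyperplanes cannot be dropped, even for $K=2$. We do not know whether $\gamma(\Delta)$ can be replaced by zero in part 1 when $d\ge2$. The theorem concerns the exact null space and gives no bound on the spectral gap.

The proofs use a linear reformulation. A *motion* is a tuple $a=(a_1,\dots,a_K)$ of linear forms on $\mathcal R^r$ such that

$$a_j(p_i)=a_{j'}(p_i)\qquad\text{for all } i \text{ and all } j,j'\in J_i. \tag{2.1}$$

It is *constant* if $a_1=\dots=a_K$.

**Lemma 2.2** *If all motions are constant, then $T$ glues. The converse holds if every $[e,T_j^T]$ has full column rank. If $\sigma<r$, then every $T$ has a nonconstant motion.*

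*Proof.* By semidefiniteness, $z\in\mathcal N(\Phi)$ if and only if there is a motion with $z_i=a_j(p_i)$ whenever $i\in I_j$. Constant motions give exactly $\operatorname{span}([e,T^T])$. Under the rank hypothesis, $z$ determines the motion. This proves the first two claims.

If $\sigma<r$, take a minimizing partition $\mathcal P$. The tuples that are constant on its parts have $r|\mathcal P|$ parameters, and (2.1) imposes fewer than $r(|\mathcal P|-1)$ equations on them. The solutions have dimension greater than $r$. ∎

Independent points that avoid hyperplanes are almost surely in general position. Lemma 2.2 therefore proves the last statement of Theorem 2.1.

From now on we study (2.1), discarding points with $|J_i|\le1$ because they impose nothing. We use two operations. *Merging* replaces a group of subdomains by their union; it does not decrease $\sigma$ or increase $\Delta$. *Restricting* to $B\subset[K]$ replaces each $J_i$ by $J_i\cap B$. Put

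$$m_i(B)=\max\{|J_i\cap B|-1,\,0\},\qquad m(B)=\sum_im_i(B),\qquad m_i=m_i([K]).$$

Since $c_i(\mathcal P)=m_i-\sum_{B\in\mathcal P}m_i(B)$, we have the following.

**Lemma 2.3** *Suppose that weights $y_i\ge0$ satisfy $\sum_iy_im_i\ge r(K-1)$, and that $\sum_iy_im_i(B)\le r(|B|-1)$ for every nonempty proper $B\subset[K]$. Then $\sum_iy_ic_i(\mathcal P)\ge r(|\mathcal P|-1)$ for every partition $\mathcal P$.*

## 3 Bounding the Null Space of $\Phi$

In this section and the next we work over $\mathbb C$. Each $p_i$ ranges over its own irreducible variety $V_i\subset\mathbb C^r$, which is assumed to span $\mathbb C^r$. We show that if $\sigma\ge r$, the motions exceed the constant ones by at most $\binom\Delta2(K-1)$ dimensions for generic $p$, whatever $r$ is.

Here *generic* means for all $p=(p_i)$ in a nonempty Zariski open subset of the irreducible variety $\prod_iV_i$. Sets defined by rank conditions and quantifiers over subspaces are constructible, by Chevalley's theorem. Hence every function with finitely many values that is defined in this way is generically constant.

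Let $U$ be the space of tuples of linear forms with $a_1=0$, so that $\dim U=r(K-1)$. Fix $j_i\in J_i$ and put

$$D_ia=(a_j-a_{j_i})_{j\in J_i\setminus\{j_i\}}.$$

This is a tuple of $m_i\le\Delta-1$ linear forms. For a subspace $A\subset U$, write $D_iA(v)=\{(D_ia)(v):a\in A\}$ and define

$$\rho_i(A)=\max_{v\in V_i}\dim D_iA(v).$$

The maximum is attained for generic $v\in V_i$. The function $\rho_i$ is monotone, and

$$\rho_i(A+A')+\rho_i(A\cap A')\le\rho_i(A)+\rho_i(A'),\qquad \dim D_iA\le r\rho_i(A). \tag{3.1}$$

For the first inequality, use one $v$ that attains all four maxima. For the second, evaluate on a basis of $\mathbb C^r$ chosen from $V_i$.

For a set $\Lambda$ of points, let

$$Z_\Lambda(p)=\{a\in U:(D_ia)(p_i)=0\text{ for all }i\in\Lambda\}.$$

If $S\subset U$ is a fixed subspace and $\Lambda'\subset\Lambda$, then for generic $p$,

$$\dim(S\cap Z_{\Lambda'}(p))-\dim(S\cap Z_\Lambda(p))\ \ge\sum_{i\in\Lambda\setminus\Lambda'}\rho_i(S\cap Z_\Lambda(p)). \tag{3.2}$$

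To see this, impose the points of $\Lambda\setminus\Lambda'$ one at a time. Point $i$ lowers the dimension of the current subspace $A$ by $\rho_i(A)$, unless $p_i$ lies in a proper closed subset of $V_i$ determined by the earlier points. Monotonicity of $\rho_i$ then gives (3.2).

The first lemma turns the count into an inequality for subspaces. Its flag argument also appears in the work of Chen and Zhang [2].

**Lemma 3.1** *If the points of $\Lambda$ alone give $\sigma\ge r$, then $\sum_{i\in\Lambda}\dim D_iS\ge r\dim S$ for every subspace $S\subset U$.*

*Proof.* Take a basis $v_1,\dots,v_r$ of $\mathbb C^r$ and put

$$F_l=\{a(v_l): a\in S,\ a(v_1)=\dots=a(v_{l-1})=0\}\subset\mathbb C^K.$$

Let $D_i$ act on $\mathbb C^K$ by the same differences as before. Then $\dim S=\sum_l\dim F_l$ and $\dim D_iS\ge\sum_l\dim D_iF_l$. It is therefore enough to prove the inequality for one $F=F_l$, of dimension $b\ge1$.

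The coordinate functions $u_1=0,u_2,\dots,u_K$ span $F^*$. Choose an ordered basis among them, and let $L_t$ be the span of its first $t$ members, for $0\le t\le b$. Partition $[K]$ according to the least $t$ with $u_j\in L_t$. This partition $\mathcal P$ has $b+1$ nonempty parts. Functions $u_j$ taken from different parts are affinely independent, so $\dim D_iF\ge c_i(\mathcal P)$. The sum over $i\in\Lambda$ is at least $rb$. ∎

Fix $\Lambda$, and let $\nu(S)$ be the generic dimension of $S\cap Z_\Lambda(p)$. The next lemma is the main step. It shows that if this moving space has small rank on some $V_k$, then all but a few of its dimensions lie in a *fixed* space of small rank.

**Lemma 3.2** *Fix a subspace $S\subset U$ and a point $k$. Let $\rho^*$ be the generic value of $\rho_k(S\cap Z_\Lambda(p))$. There are an integer $0\le\delta\le\rho^*$ and a subspace $S'\subset S$, independent of $p$, such that*

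$$\rho_k(S')=\rho^*-\delta,\qquad \nu(S')\ge\nu(S)-\tfrac12\Delta\,\delta(\delta+1).$$

*Proof.* Write $Z(p)=S\cap Z_\Lambda(p)$. For integers $l$, put

$$\psi(l)=\begin{cases}\tfrac12\Delta(\rho^*-l)(\rho^*-l+1),& l\le\rho^*,\\ 0,& l>\rho^*.\end{cases}$$

This function is nonincreasing and convex, and its second difference at each $l\le\rho^*$ is $\Delta$. Thus

$$\psi(l-t)+\psi(l+t)\ge2\psi(l)+\Delta\qquad(l\le\rho^*,\ t\ge1). \tag{3.3}$$

Maximize

$$g(A)=\dim A+\psi(\rho_k(A))$$

over the subspaces $A\subset Z(p)$. Let $h$ be the maximum, and let $l$ be the least value of $\rho_k$ on a maximizer. On some nonempty open set $G$, the numbers $h$, $l$, $\dim Z(p)$ and $\rho_k(Z(p))$ are all constant, and $l\le\rho^*$. For each $p\in G$, choose a maximizer $A(p)$ with $\rho_k(A(p))=l$.

Suppose that $p,p'\in G$ differ in one point only, and write $A=A(p)$ and $A'=A(p')$. We claim that $\rho_k(A+A')=l$.

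Suppose instead that $\rho_k(A+A')=l+t$ with $t\ge1$. By (3.1), $\rho_k(A\cap A')\le l-t$. The space $A+A'$ satisfies the equations of every unchanged point of $\Lambda$. Hence $C=(A+A')\cap Z(p)$ has codimension at most $\Delta-1$ in $A+A'$, and $\rho_k(C)\le l+t$. By (3.3),

$$g(C)+g(A\cap A')\ge\dim A+\dim A'-(\Delta-1)+2\psi(l)+\Delta=2h+1.$$

Both $C$ and $A\cap A'$ lie in $Z(p)$, so this contradicts the definition of $h$. The claim follows.

Now define the subspace

$$\bar A(p)=\{a\in S:(D_ka)(v)\in D_kA(p)(v)\text{ for generic }v\in V_k\}.$$

It contains $A(p)$ and satisfies $\rho_k(\bar A(p))=l$. The claim says that $D_kA(v)=D_kA'(v)$ for generic $v$. So $\bar A(p)=\bar A(p')$ whenever $p,p'\in G$ differ in one point.

Consider the pairs $(p^\circ,p)$ for which all the tuples

$$(p_1,\dots,p_t,p^\circ_{t+1},\dots,p^\circ_N),\qquad 0\le t\le N,$$

lie in $G$. By irreducibility, these pairs form a nonempty open set. Fix a $p^\circ$ that occurs in such a pair. Changing one point at a time shows that $\bar A(p)=\bar A(p^\circ)$ for generic $p$.

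Take $S'=\bar A(p^\circ)$ and $\delta=\rho^*-l$. For generic $p$ we have $A(p)\subset S'\cap Z_\Lambda(p)$. Finally, $g(A(p))\ge g(Z(p))=\nu(S)$, so $\dim A(p)\ge\nu(S)-\psi(l)$. ∎

**Theorem 3.3** *If the points of $\Lambda$ alone give $\sigma\ge r$, then every subspace $S\subset U$ satisfies*

$$\nu(S)\le\binom\Delta2\frac{\dim S}{r}.$$

*In particular, $\dim Z_\Lambda(p)\le\binom\Delta2(K-1)$ for generic $p$.*

*Proof.* We use induction on $\dim S$, and may assume that $\nu(S)>0$. By (3.2) with $\Lambda'=\emptyset$ and by Lemma 3.1, generic $p$ satisfy

$$r\sum_{i\in\Lambda}\rho_i(S\cap Z_\Lambda(p))<r\dim S\le\sum_{i\in\Lambda}\dim D_iS.$$

So some $k\in\Lambda$ has, in the notation of Lemma 3.2,

$$r\rho^*<\dim D_kS\le r(\Delta-1).$$

Take $\delta$ and $S'$ from that lemma. Then $\delta+1\le\rho^*+1\le\Delta-1$. By (3.1),

$$\dim S-\dim S'\ge\dim D_kS-\dim D_kS'>r\rho^*-r(\rho^*-\delta)=r\delta.$$

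In particular $S'$ is a proper subspace of $S$. The induction hypothesis gives

$$\nu(S)\le\nu(S')+\binom\Delta2\delta\le\binom\Delta2\frac{\dim S'+r\delta}{r}\le\binom\Delta2\frac{\dim S}r.\qquad∎$$

## 4 Thinning the Overlaps

A motion with distinct components forces the space of motions to grow each time a point is deleted. We will delete enough points to contradict Theorem 3.3, while keeping $\sigma\ge r$. They are selected by the standard uncrossing method for spanning tree polytopes [7].

**Lemma 4.1** *Let $R\ge r$. Suppose that $m(B)\le R(|B|-1)$ for all nonempty $B\subset[K]$, with equality for $B=[K]$. Then at least*

$$\left(\frac{R-r}{\Delta-1}-1\right)(K-1)$$

*points with $m_i\ge1$ can be deleted so that the remaining points give $\sigma\ge r$.*

*Proof.* Let $n$ be the number of points with $m_i\ge1$, so that $n\ge R(K-1)/(\Delta-1)$. Consider the polytope of all $y\in[0,1]^n$ with

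$$\sum_iy_im_i(B)\le r(|B|-1)\qquad(\emptyset\ne B\subset[K]),$$

and with equality for $B=[K]$. It contains $(r/R)e$. Let $y$ be a vertex that minimizes $\sum_iy_i$. By Lemma 2.3, and since $y_i\le1$, the support of $y$ gives $\sigma\ge r$.

Call $B$ *tight* if its constraint is an equality at $y$. Let $\chi_B$ be the vector $(m_i(B))$ indexed by the support of $y$. Each function $B\mapsto m_i(B)$ is supermodular. Hence, if $B$ and $L$ are intersecting tight sets, then $B\cap L$ and $B\cup L$ are tight and

$$\chi_B+\chi_L=\chi_{B\cap L}+\chi_{B\cup L}. \tag{4.1}$$

Say that two sets *cross* if they intersect and neither contains the other. Let $\mathcal L$ be a maximal family of pairwise noncrossing tight sets. If a tight set $B$ crosses some $L\in\mathcal L$, then $B\cap L$ and $B\cup L$ each cross fewer members of $\mathcal L$ than $B$ does. By (4.1) and induction, the vectors $\chi_L$ with $L\in\mathcal L$ span all tight $\chi_B$.

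The family $\mathcal L$ has at most $K-1$ members with more than one element, and singletons have $\chi_L=0$. Since $y$ is a vertex, at most $K-1$ of its coordinates lie strictly between $0$ and $1$. At most $nr/R$ coordinates equal $1$. The number of zero coordinates is thus at least

$$n\left(1-\frac rR\right)-(K-1)\ge\left(\frac{R-r}{\Delta-1}-1\right)(K-1).\qquad∎$$

**Theorem 4.2** *Let each $V_i\subset\mathbb C^r$ be an irreducible variety that spans $\mathbb C^r$. If $\sigma\ge r+\gamma(\Delta)$, then for generic $p\in\prod_iV_i$ all motions are constant.*

*Proof.* Suppose not. Then generic $p$ have a nonconstant motion. Call $j$ and $j'$ equivalent if $a_j=a_{j'}$ for every motion. This relation is generically constant and has at least two classes. Merge each class. A vector space is not a finite union of proper subspaces, so the merged system generically has a motion with pairwise distinct components.

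In the merged system, choose $B$ with $|B|\ge2$ to maximize $R=m(B)/(|B|-1)$. The partition into singletons shows that $R\ge\sigma$. Restrict to $B$, and rename its size $K$. The restricted system still has, generically, a motion with distinct components. It also satisfies the hypothesis of Lemma 4.1.

Let $\Lambda$ be its set of points with $m_i\ge1$. Since $R-r\ge\gamma(\Delta)$, the lemma gives a subset $\Lambda'$ with $\sigma\ge r$ and

$$|\Lambda\setminus\Lambda'|\ge\binom\Delta2(K-1).$$

For generic $p$, the space $Z_\Lambda(p)$ contains an element $a$ with $D_ia\ne0$ for all $i\in\Lambda$. By (3.1), $\rho_i(Z_\Lambda(p))\ge1$ for all these $i$. Now (3.2) yields

$$\dim Z_{\Lambda'}(p)\ge1+\binom\Delta2(K-1),$$

contrary to Theorem 3.3. ∎

*Proof of Theorem 2.1, part 1.* Regard the distribution of $p_i$ as a measure on $\{1\}\times\mathbb C^d$. We first write it as a countable sum of measures, each carried by an irreducible variety and vanishing on all proper subvarieties of that variety.

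To do so, for $t=0,1,\dots,d$ in turn, split off the restrictions of the remaining measure to the irreducible $t$-dimensional varieties of positive remaining mass. At stage $t$, all varieties of smaller dimension are null. The varieties being split off therefore have null pairwise intersections, so there are only countably many of them.

Each of these varieties spans $\mathbb C^r$, because the real points of a complex hyperplane lie in a real hyperplane. Choose one summand for each $i$. By Theorem 4.2, some minor of order $r(K-1)$ of the system (2.1) is not identically zero on the product of the chosen varieties. By Fubini's theorem, this minor is nonzero almost everywhere for the product of the chosen summands.

There are countably many choices, so almost surely all motions are constant. Lemma 2.2 completes the proof. ∎

## 5 Failure Probability at the Threshold

The minors of (2.1) have degree at most $\Delta-1$ in each point. Whiteley's theorem therefore applies directly to distributions that avoid all hypersurfaces of that degree. However, $\Delta$ can be as large as $K$. The next theorem shows that degree $d$ is always enough. Its case $\epsilon=0$ is part 2 of Theorem 2.1.

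**Theorem 5.1** *Let $\sigma\ge d+1$, and let the $\tau_i$ be independent. Suppose each $\mu_i$ gives mass at most $\epsilon$ to the zero set of every nonzero polynomial of degree at most $d$. Then $T$ glues with probability at least $1-N(K-1)\epsilon$.*

*Proof.* We prove a more general statement. Consider a system (2.1) with $\sigma\ge r$ that has $n$ random points and at most one *free* point $o$. The vector $p_o\in\mathcal R^r$ may be chosen after the random points have been seen. The system *fails* if it has a nonconstant motion for every choice of $p_o$.

We show that it fails with probability at most $n(K-1)\epsilon$. The induction is lexicographic in $(K,n,|J_o|)$, where $|J_o|=0$ if there is no free point.

If $K=2$, there are at least $r$ shared points, and we need them to span $\mathcal R^r$. Reveal the random points in turn. While their span is proper, the next one falls in it with probability at most $\epsilon$. Choosing the free point last gives the bound. Now let $K\ge3$.

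*Step 1: splitting.* Suppose that some $B$ with $2\le|B|<K$ has $m(B)\ge r(|B|-1)$, and take a minimal such $B$. The restriction to $B$ has $\sigma\ge r$ by Lemma 2.3. So does the system in which $B$ is merged.

If neither system fails, one choice of $p_o$ serves both, since the good choices form nonempty Zariski open sets. Every motion is then constant on $B$, and hence constant. By induction, the failure probability is at most

$$n(|B|-1)\epsilon+n(K-|B|)\epsilon=n(K-1)\epsilon.$$

*Step 2: trimming.* We may now assume that

$$m(B)\le r(|B|-1)-1\qquad(2\le|B|<K). \tag{5.1}$$

Remove elements from the sets $J_i$, one at a time, until $m([K])=r(K-1)$. This preserves (5.1), does not increase $n$ or $|J_o|$, and can only add motions. The number of shared points in subdomain $j$ is then

$$m([K])-m([K]\setminus\{j\})\ge r+1. \tag{5.2}$$

*Step 3: absorbing a free point.* Suppose there is a free point, and take distinct $j,j'\in J_o$. By (5.1), at most $r-1$ points lie in both subdomains. By (5.2), some random point $k$ therefore has $j\in J_k$ and $j'\notin J_k$.

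Form a new system by replacing $J_k$ with $J_k\cup J_o$, and $J_o$ with the strictly smaller set $J_k\cap J_o$. This leaves $m([K])$ unchanged and increases each $m(B)$ by at most one. By (5.1) and Lemma 2.3, the new system has $\sigma\ge r$, so the induction hypothesis applies to it.

Suppose the new system has only constant motions when $p_o=v$. Let $E(J)\subset\mathcal R^K$ be the space of vectors supported on $J$ whose entries sum to zero. The equations of point $i$ span $E(J_i)\otimes p_i$. Choose a complement $E'$ of $E(J_k\cap J_o)$ in $E(J_o)$.

In the old system, set $p_o=p_k+tv$ with $t\ne0$. The equations of $k$ and $o$ then span

$$E(J_k)\otimes p_k\;+\;E'\otimes(p_k+tv)\;+\;E(J_k\cap J_o)\otimes v.$$

At $t=0$, this expression is the span of the equations of $k$ and $o$ in the new system. The old system therefore has rank $r(K-1)$ for small $t\ne0$. So it fails only if the new system fails.

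*Step 4: creating a free point.* Suppose there is no free point. By (5.2),

$$r(K-1)+n=\sum_i|J_i|\ge(r+1)K,$$

so $n\ge K+r$. Since $\sum_im_i=r(K-1)<rn$, some point has $m_i\le d$.

With $a_1=0$, the system is square, and its determinant is homogeneous of degree $m_i$ in $p_i$. Apply the induction hypothesis with point $i$ made free. Outside an event of probability at most $(n-1)(K-1)\epsilon$ that depends only on the other points, the determinant is a nonzero polynomial in $\tau_i$ of degree at most $d$. It then vanishes with conditional probability at most $\epsilon$. The total is at most $n(K-1)\epsilon$. ∎

## 6 The Exceptional Set

For $K=2$, every configuration in general position glues once the overlap has $d+1$ points. The example in the introduction shows that exceptions appear for $K\ge3$. We now bound their dimension. Let

$$\lambda=\min_{|\mathcal P|=2}\sum_ic_i(\mathcal P)$$

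be the smallest overlap obtained by grouping the subdomains into two.

**Theorem 6.1** *Let $\lambda\ge2d+2$. The configurations in general position that do not glue form a semialgebraic subset of $\mathcal R^{d\times N}$ of codimension at least*

$$\kappa=\frac{(\lambda+d)(\lambda-2d-2)}{2d}+d+2.$$

*For each $\lambda\ge2d+2$ divisible by $d$, some covering attains this bound. For $\lambda=2d+1$, there is a covering for which no configuration in general position glues.*

*Proof.* Let $T$ be in general position, with a nonconstant motion $a$. Merge the subdomains with equal $a_j$, and keep the $n$ points that are still shared. Each merged subdomain contains at least $\lambda$ of these points. Any two share at most $d$ of them, because their forms differ.

There are therefore at least $q=\lceil\lambda/d\rceil$ merged subdomains, and

$$n\ge q\lambda-d\binom q2\ge\frac{\lambda(\lambda+d)}{2d}. \tag{6.1}$$

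For the last inequality, note that the middle expression is concave in $q$ and equals the right side at $q=\lambda/d$ and at $q=\lambda/d+1$.

For each shared point, select two merged subdomains that contain it. Given an ordering of the points, call a selected subdomain *ready* at that point if at least $r$ of its points come earlier. In a uniformly random ordering, this has probability at least $1-r/\lambda$. Let $n_c$ count the points with $c$ ready subdomains. Then some ordering has

$$n_2-n_0=(n_1+2n_2)-n\ge n(1-2r/\lambda). \tag{6.2}$$

Number the points in this order. Let $Y_t$ be the space of $(z_1,\dots,z_t)$ with the following property. For each $i\le t$ and each subdomain ready at $i$, the affine interpolant of $z$ on the first $r$ points of that subdomain takes the value $z_i$ at $\tau_i$.

A point with no ready subdomain raises the dimension by one. A point with one leaves it unchanged. A point with two lowers it by one, unless its two interpolants agree at $\tau_t$ for every element of $Y_{t-1}$. Call such a point *special*, and let $u$ be the number of special points. Then

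$$\dim Y_n=n_0-n_2+u.$$

The space $Y_n$ contains the values of all affine functions. It also contains the values of the motion $a$, which are not those of a single affine function. So $\dim Y_n\ge r+1$, and (6.1) and (6.2) give

$$u\ge n(1-2r/\lambda)+r+1\ge\kappa.$$

A special point lies in the affine subspace on which its two interpolants agree for all of $Y_{t-1}$. This subspace depends only on the earlier points. It is proper, because the values of $a$ give two different interpolants.

Fix the merging, the selections, the ordering and the set of special points. The corresponding configurations then form a semialgebraic set of dimension at most $dN-u$. There are finitely many such choices, which proves the bound.

For sharpness, take $K=\lambda/d+1$ subdomains, and give each pair of them $d$ points of its own. The smallest overlap is $\lambda$, and $N=\lambda K/2$. Choose $a$, with $a_1=0$, from the nonempty open set on which the equations $a_j=a_l$ define distinct hyperplanes $H_{jl}\subset\mathcal R^d$.

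Place the points of each pair on its hyperplane, one at a time. Avoid the other hyperplanes and the affine hulls of all sets of at most $d$ earlier points. This is possible because fewer than $d$ earlier points lie on the current hyperplane. The resulting $T$ is in general position and does not glue, by Lemma 2.2.

The pairs $(a,T)$ obtained in this way form a set of dimension $r(K-1)+(d-1)N$. The configuration determines each $H_{jl}$, and hence each $a_j-a_l$ up to a scalar. The three differences around a triangle sum to zero and are pairwise nonproportional, so all these scalars agree. Thus $T$ determines $a$ up to one scalar, and these configurations have codimension

$$N-r(K-1)+1=\kappa.$$

Finally, take as subdomains the vertices of the complete bipartite graph with $2d+1$ vertices on each side, with one shared point for each edge. Then $\lambda=2d+1$ and

$$\sigma\le\frac{(2d+1)^2}{4d+1}<d+1.$$

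By Lemma 2.2, no configuration in general position glues. ∎
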